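# Sampling schemes and minimax rates for stochastic optimization with imperfect common random numbers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sampling scheme; Common random numbers; Derivative-free optimization; Minimax complexity

**Abstract.** We study how many function evaluations are needed to find an $\varepsilon$-stationary point in dimension $p$ when a sample cannot be held fixed reliably. Sample paths are smooth, function values have bounded variance, the initial gap is bounded, and $\log^2(1/\varepsilon)\lesssim p\lesssim\varepsilon^{-4}$. Suppose each evaluation uses the requested sample with probability $\rho$ and an independent one otherwise. The minimax complexity is then of order $\min\{p^2\varepsilon^{-6},\,p^{5/4}\rho^{-3/4}\varepsilon^{-3}\}$. This holds up to constants if failures are announced or outputs have no atoms, and up to one logarithm otherwise. For an arbitrary known law of announced synchronization errors, we determine the complexity up to three logarithms. We also find the optimal trade-off between synchronized and total evaluations.

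## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^p}\ \{F(x):=\mathbb E[f(x,\xi)]\},\qquad \xi\sim P, \tag{1}$$

where $F$ may be nonconvex and only values of $f$ can be observed. The goal is an $\varepsilon$-stationary point, that is, a point with $\|\nabla F(x)\|\le\varepsilon$.

Hao, Zhang and Dong [15] analyze a direct search for (1) under two main hypotheses: the sample paths have $M$-Lipschitz gradients, and the variance of $f(x,\xi)$ is at most $\sigma^2$. Their method evaluates all poll points on one sample, so it relies on common random numbers (CRN). They observe that this is not always possible, and they compare their method numerically with StoMADS [4], which needs no CRN. They leave open which approach makes the best use of a sampling budget, and how the budget should be spread over the iterations.

We answer these questions for the worst-case number of evaluations, and we allow the ability to fix a sample to be partial. We keep the two hypotheses and assume $F(0)-\inf F\le\Gamma$. For fixed $M,\sigma,\Gamma$, our matching bounds require $\varepsilon$ to be small and $\log^2(1/\varepsilon)\lesssim p\lesssim\varepsilon^{-4}$.

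Suppose first that an evaluation uses the requested sample with probability $\rho$, and an independent sample otherwise. Theorem 2 shows that the minimax number of evaluations is of order

$$\min\left\{\frac{p^2M^3\sigma^2\Gamma}{\varepsilon^6},\ \ \frac{p^{5/4}M^{3/2}\sigma^{1/2}\Gamma}{\rho^{3/4}\,\varepsilon^3}\right\}. \tag{2}$$

This remains true, up to one logarithm, when the algorithm is never told which evaluations failed.

Retrying until synchronization succeeds would cost a factor $\rho^{-1}$. The exponent $3/4$ comes from combining the two kinds of evaluation. Independent evaluations estimate a heavily smoothed gradient, and synchronized evaluations remove the smoothing bias. For intermediate $\rho$, the combination is polynomially better than every method that uses only one kind.

Theorem 1 treats an arbitrary law of announced synchronization errors. Up to logarithms, the complexity is determined by a regularized harmonic mean of the squared error, taken at the worst spatial scale. Theorem 3 shows that, over the range where the two resources can be exchanged, $N$ evaluations of which $S$ are synchronized suffice exactly when $NS^3$ is at least of order $p^5M^6\sigma^2\Gamma^4\varepsilon^{-12}$.

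Section 2 discusses earlier work. Section 3 gives the evaluation model, the algorithm and its sampling scheme. Section 4 states the bounds, and Section 5 compares several kinds of imperfection. The propositions are proved in the appendix.

## 2. Literature review

One line of work studies CRN in simulation. Glasserman and Yao [13] give conditions under which they reduce variance. L'Ecuyer and Yin [18] and Kleinman et al. [17] quantify their effect on stochastic approximation, and [17] also considers partial synchronization. Ha et al. [14] and Dzahini et al. [8] bound the complexity of trust-region methods with CRN. These results concern particular algorithms.

A second line studies zeroth-order complexity at the two extremes. Independent evaluations give the upper bound $O(p^2\varepsilon^{-6})$ [1]. With perfect CRN and bounded *gradient* variance, two-point methods give $O(p\varepsilon^{-4})$ [11], and variance reduction gives $O(p\varepsilon^{-3})$ [9,16]. The convex case is treated in [7]. The hypotheses of [15] bound the variance of *values*, which leads to a different power of $p$ even when $\rho=1$.

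Lower bounds for stationarity with derivative oracles appear in [2,5]. The closest results to our lower bound are those of Zhang et al. [22] and Xia and Yuan [21]. Both prove $\Omega(p\varepsilon^{-4})$ bounds for Lipschitz sample paths with perfect reuse. The first restricts queries to a ball. The second works on $\mathbb R^p$, in dimension polynomial in $1/\varepsilon$. We know of no earlier minimax bound for (1) that depends on the quality of synchronization.

Several of our tools are borrowed. The algorithm uses ball smoothing [10], the variance bound of [20], normalized variance-reduced steps [9], dyadic refreshing [3] and multilevel allocation [12]. The lower bound uses hidden directions [5], together with a Gaussian posterior and shadow experiment as in [21,22]. Product weights that localize the stages of a hard function appear in [6], and recursive hard functions in low dimension appear in [19].

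## 3. Algorithm

### 3.1. Evaluation model

Independent samples $\xi_1,\xi_2,\ldots\sim P$ are hidden behind labels $1,2,\ldots$. For each evaluation the algorithm chooses a point $x$ and a label $i$, using all earlier answers. Labels may be reused without limit.

A *mismatch level* $\delta\in[0,1]$ is then drawn independently from a known law $\nu$. The answer is $f(x,\xi')$, where $\xi'$ is drawn, with fresh randomness, from a Markov kernel $\Pi_\delta(\xi_i,\cdot)$. Level $0$ means $\xi'=\xi_i$, and level $1$ means that $\xi'$ is an independent sample. The intermediate kernels are unknown and are constrained by Assumption 3 below.

The model is *announced* if $\delta$ is reported with the answer, and *silent* otherwise. We write $\nu_\rho$ for the law with mass $\rho$ at $0$ and mass $1-\rho$ at $1$.

Put

$$D:=\frac{M\Gamma}{\varepsilon^2},\qquad s:=\frac{\sqrt p\,M\sigma}{\varepsilon^2}. \tag{3}$$

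Replacing $f(x,\xi)$ by $M\varepsilon^{-2}f(\varepsilon x/M,\xi)$, we assume in the algorithm and in all proofs that $M=\varepsilon=1$, $\Gamma=D$ and $\sigma=s/\sqrt p$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 3.2. Multilevel search

Let $v$ be uniform on the unit sphere, and let $w,w_0,w_1,\ldots$ be uniform on the unit ball, all independent. Fix an integer $L\ge0$ and set

$$\eta=\tfrac1{100},\qquad R_j=\eta2^j,\qquad F_j(x)=\mathbb E\,F\Big(x+\sum_{i\le j}R_iw_i\Big).$$

For $j<L$, we estimate $\nabla F_j(a)-\nabla F_{j+1}(a')$ as follows. Draw $v$, $z=\sum_{i<j}R_iw_i$ and $b=a'+R_{j+1}w$. Using one new label, evaluate repeatedly at

$$a+z+R_jv,\qquad a+z-R_jv,\qquad b+z+R_jv,\qquad b+z-R_jv.$$

At each point, average the first $n_j$ answers whose level is at most $\tau_j$. Call these averages $Y_1,\ldots,Y_4$, and put

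$$X_j(a,a')=\frac p{2R_j}(Y_1-Y_2-Y_3+Y_4)\,v.$$

To estimate $\nabla F_L(a)$, draw $v$ and $z=\sum_{i<L}R_iw_i$. Evaluate once at each of $a+z\pm R_Lv$, using two different new labels. With answers $Y_\pm$, put $X_L(a)=\frac p{2R_L}(Y_+-Y_-)v$.

**Algorithm 1.** Set $x_0=0$ and $\bar k=\lceil D/\eta^2\rceil$, and write $k_j=2^j\lfloor k/2^j\rfloor$. For $k=0,\ldots,\bar k-1$:

- **Step 1.** If $2^L$ divides $k$, let $G_L$ be the mean of $B_L$ independent copies of $X_L(x_k)$.
- **Step 2.** For $j=L-1,\ldots,0$, if $2^j$ divides $k$, let $G_j$ be the mean of $B_j$ independent copies of $X_j(x_k,x_{k_{j+1}})$.
- **Step 3.** Set $g_k=\sum_{j\le L}G_j$ and $x_{k+1}=x_k-\eta g_k/\|g_k\|$, with no move if $g_k=0$.

The output $\hat x$ is chosen uniformly from $x_0,\ldots,x_{\bar k-1}$.

### 3.3. Sampling scheme

Let $h_j=4^j/s$, and choose thresholds $\tau_j\ge0$ with $\nu[0,\tau_j]>0$. For $j<L$ define

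$$n_j=\max\{1,\lceil\tau_j^2/h_j^2\rceil\},\qquad K_j=\frac{1+\tau_j^2/h_j^2}{\nu[0,\tau_j]},\qquad Z=\sum_{j<L}\sqrt{2^jK_j}.$$

With a large absolute constant $C_1$, the batch sizes are

$$B_j=\left\lceil\frac{C_1\,p\,4^jZ}{\sqrt{2^jK_j}}\right\rceil\quad(j<L),\qquad B_L=\left\lceil\frac{C_1\,p\,s^2}{4^L}\right\rceil. \tag{4}$$

The resulting sample sizes are periodic in $k$. In the scheme of [15], by contrast, they grow as the step length shrinks.

## 4. Convergence analysis

An *instance* consists of $f$, $P$ and the kernels $\Pi_\delta$, subject to the following assumptions.

**Assumption 1.** For almost every $\xi$, the function $f(\cdot,\xi)$ has an $M$-Lipschitz gradient on $\mathbb R^p$.

**Assumption 2.** We have $\operatorname{var}f(x,\xi)\le\sigma^2$ for all $x$, and $F(0)-\inf F\le\Gamma$.

**Assumption 3.** If $\xi\sim P$ and $\xi'\sim\Pi_\delta(\xi,\cdot)$, then $\xi'\sim P$, and $\mathbb E(f(x,\xi')-f(x,\xi))^2\le2\sigma^2\delta^2$ for all $x$.

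Where the variance equals $\sigma^2$, Assumption 3 says that the answer has correlation at least $1-\delta^2$ with the requested value.

Let $Q(\nu)$ be the least $n$ such that some randomized algorithm, using at most $n$ announced evaluations, returns an $\varepsilon$-stationary point with probability at least $2/3$ on every instance. Define $Q^{\rm sil}(\nu)$ in the same way for the silent model. The matching bounds are proved when

$$s\ge1,\qquad D\ge C_0\sqrt s,\qquad p\ge C_0\log^2D, \tag{5}$$

where $C_0$ is a sufficiently large absolute constant. The upper bounds need less.

**Proposition 1.** *Let Assumptions 1–3 hold, with $p\ge2$ and $2^L\le\sqrt s\le D$. In the announced model, Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat x)\|\le0.12\,\varepsilon$. In expectation, it spends at most $CpDZ^2$ evaluations in Step 2 and at most $CpDs^28^{-L}$ in Step 1.*

Stopping the algorithm at ten times this bound gives a fixed budget and success probability at least $0.78$. The next result removes the need for announcements when $\nu=\nu_\rho$.

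**Proposition 2.** *Under the hypotheses of Proposition 1, let $\nu=\nu_\rho$ with $\rho\ge s^{-2}$, and take all $\tau_j=0$. The estimators in Step 2 can be modified so that the conclusions of Proposition 1 hold in the silent model, with the bound for Step 2 multiplied by*

*(i) a constant, if the law of $f(x,\xi)$ has no atoms for any $x$;*

*(ii) $C\log(ps)$ in general.*

Part (ii) compares answers at extremely small separations. It uses exact real arithmetic and is intended only as a complexity bound.

The lower bound holds even if the algorithm selects the mismatch levels itself.

**Proposition 3.** *Assume (5), and fix $\lambda\in[1,\sqrt s]$ and $h=\lambda^2/s$. Give an evaluation of level $\delta$ the weight $h^2/(h^2+\delta^2)$. There is an absolute constant $c_0\in(0,1/2]$ with the following property. If an algorithm chooses points, labels and levels adaptively, and its total weight never exceeds $c_0pD\lambda$, then it succeeds with probability at most $1/9$ on some instance. The outputs of this instance have no atoms.*

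The quantities in Proposition 3 have a simple meaning. A descent path can consist of $D/\lambda$ stretches of length $\lambda$. At that scale, smooth sample paths can carry noise of size $\sigma h$ that differencing cannot cancel. A level $\delta\le h$ is therefore as useful as perfect synchronization, and each stretch requires about $p\lambda^2$ such evaluations.

Define

$$J(h)=\int\frac{h^2}{h^2+\delta^2}\,\nu(d\delta),\qquad \Lambda=\max_{1\le\lambda\le\sqrt s}\ \frac{\lambda}{J(\lambda^2/s)}.$$

**Theorem 1.** *Under Assumptions 1–3 and (5), every law $\nu$ on $[0,1]$ satisfies*

$$c\,pD\Lambda\ \le\ Q(\nu)\ \le\ C\,pD\Lambda\log^3(2s).$$

*Proof.* Fix $\lambda$ and $h=\lambda^2/s$, and consider an algorithm that uses $n\le c_0pD\lambda/(3J(h))$ evaluations. By Markov's inequality, its total weight exceeds $c_0pD\lambda$ with probability at most $1/3$. Treat the levels as internal randomness, and abort the run just before this happens. Proposition 3 gives an instance on which the original algorithm succeeds with probability at most $1/3+1/9<2/3$. This proves the lower bound.

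For the upper bound, take $L=\lfloor\log_2\sqrt s\rfloor$. Splitting the integral into dyadic ranges gives

$$J(h_j)\le\sum_{i=0}^{\lceil\log_2s\rceil}4^{1-i}\,\nu[0,2^ih_j].$$

Choose $\tau_j=2^ih_j$ for an index $i$ with the largest summand. Then $K_j\le C\log(2s)/J(h_j)$, and so $Z^2\le C\Lambda\log^3(2s)$. Also $s^28^{-L}\le8\sqrt s\le8\Lambda$. Proposition 1 completes the proof. ∎

**Theorem 2.** *Under Assumptions 1–2 and (5), for every $\rho\in[0,1]$,*

$$Q(\nu_\rho)\asymp pD\min\{s^2,\ \sqrt s\,\rho^{-3/4}\},$$

*which is (2). Moreover, $Q(\nu_\rho)\le Q^{\rm sil}(\nu_\rho)\le C\log(ps)\,Q(\nu_\rho)$. On the class of instances whose outputs have no atoms, the silent complexity has exactly the order (2).*

*Proof.* Let $\lambda=\max\{1,\rho^{1/4}\sqrt s\}$, so that the minimum equals $s^2/\lambda^3$. With $h=\lambda^2/s$ we have $J(h)\le\rho+h^2\le2h^2$. Hence $\Lambda\ge s^2/(2\lambda^3)$. The lower bounds follow from Theorem 1, whose hard instances have no atoms.

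For the upper bounds, take $L=\lfloor\log_2\lambda\rfloor$ and $\tau_j=0$. If $L=0$, Step 2 is empty. Otherwise $\rho\ge s^{-2}$ and $Z^2\le C\lambda/\rho=Cs^2/\lambda^3$. Now apply Propositions 1 and 2. ∎

**Theorem 3.** *Let Assumptions 1–2 and (5) hold. Suppose the algorithm decides for each evaluation whether it is synchronized ($\delta=0$) or independent ($\delta=1$), and may make at most $S$ synchronized evaluations, where $pD\le S\le pD\sqrt s$. The least total number $N$ of evaluations that gives success probability $2/3$ on every instance satisfies*

$$NS^3\asymp(pD)^4s^2=\frac{p^5M^6\sigma^2\Gamma^4}{\varepsilon^{12}}.$$

*Proof.* Let $\lambda_0=S/(pD)$. We must show that $N\asymp pDs^2/\lambda_0^3$.

Run Step 2 with $\delta=0$ and $K_j=1$, and run Step 1 with $\delta=1$. The costs are then deterministic. Step 2 costs at most $CpD2^L$, and nothing if $L=0$. We can therefore respect the budget $S$ with some $2^L\asymp\lambda_0$. The total is at most $S+CpDs^2/\lambda_0^3$, and $S\le pDs^2/\lambda_0^3$.

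Conversely, Proposition 3 forces $S+N\lambda^4/s^2>c_0pD\lambda$ for every $\lambda\in[1,\sqrt s]$. If $2\lambda_0/c_0\le\sqrt s$, take $\lambda=2\lambda_0/c_0$. Otherwise $\lambda_0\asymp\sqrt s$. Since all weights are at most one, Proposition 3 with $\lambda=\sqrt s$ then gives $N>c_0pD\sqrt s$. ∎

## 5. Comparative analysis

Table 1 lists five laws for which the order of $Q$ is determined without logarithmic loss.

**Table 1.** Complexity in the announced model, under Assumptions 1–3 and (5). Constants in the last row depend on $\gamma$.

| Mismatch | Order of $Q(\nu)/(pD)$ |
|---|---|
| $\delta\equiv0$ (perfect CRN) | $\sqrt s$ |
| $\delta\equiv1$ (no CRN) | $s^2$ |
| constant level $\delta$ | $\sqrt s+\delta^2s^2$ |
| $\nu_\rho$ | $\min\{s^2,\sqrt s\,\rho^{-3/4}\}$ |
| $\nu[0,\tau]=\tau^\gamma$, with $0<\gamma<2$ and $\gamma\ne\frac12$ | $s^{\max\{\gamma,1/2\}}$ |

Rows one, two and four are Theorem 2. For rows three and five, the lower bounds follow by taking $\lambda=1$ and $\lambda=\sqrt s$ in $\Lambda$; in row five, $J(h)\le C_\gamma h^\gamma$. For the upper bounds, take $L=\lfloor\log_2\sqrt s\rfloor$, with $\tau_j=\delta$ and $\tau_j=h_j$ respectively. In both cases $Z$ is bounded by geometric sums.

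Since $D$ and $s$ both scale as $\varepsilon^{-2}$, every exponent of $1/\varepsilon$ between $3$ and $6$ occurs. Correlation does not determine the exponent. A fixed level $\delta>0$ gives exponent $6$, although the correlation may be close to one. A fixed $\rho>0$ gives exponent $3$, although the correlation may be close to zero.

The table also compares the two sampling approaches considered in [15]. Under $\nu_\rho$, a method that never reuses a label needs order $pDs^2$ evaluations. A method that discards failed evaluations needs order $pD\sqrt s$ successful ones, and hence order $pD\sqrt s/\rho$ attempts. At $\rho=s^{-3/2}$ both costs are $pDs^2$, whereas Algorithm 1 needs only order $pDs^{13/8}$.

## 6. Conclusion

For smooth sample paths with bounded variance of values, and in the regime (5), we have determined the worst-case value of imperfect CRN, up to the stated logarithms. The sampling scheme that attains these rates uses independent evaluations at large radii and reserves synchronization for small radii.

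Algorithm 1 forms gradient estimates, so it is not a direct search, and it needs the problem parameters. We have not treated fixed dimension as $\varepsilon\to0$, or silent errors at intermediate levels.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

For a continuously differentiable $\varphi$, let $X=\frac p{2R}(\varphi(Rv)-\varphi(-Rv))v$. The divergence theorem gives $\mathbb EX=\mathbb E\nabla\varphi(Rw)$. If $\varphi$ is $\ell$-Lipschitz on the ball of radius $R$, then

$$\|X\|\le p\ell,\qquad \mathbb E\|X\|^2\le2p\ell^2. \tag{6}$$

Indeed, $(\varphi(Rv)-\varphi(-Rv))/(2R)$ is odd and $\ell$-Lipschitz in $v$. The Poincaré inequality on the sphere bounds its second moment by $\ell^2/(p-1)$.

*Levels $j<L$.* The kernels preserve $P$, so $\mathbb EX_j(a,a')=\nabla F_j(a)-\nabla F_{j+1}(a')$. In the algorithm $\|a-a'\|\le R_j$, and hence $\|a-b\|\le3R_j$.

Given the points and the labelled sample $\xi$, the accepted answers are independent. An accepted answer at $x$ has conditional mean $\bar f(x,\xi)$, where $\bar f(\cdot,\xi)$ is an average of sample paths under a law that does not depend on $x$. By Assumption 1, the function

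$$y\mapsto\bar f(a+z+y,\xi)-\bar f(b+z+y,\xi)$$

is $3R_j$-Lipschitz. By Assumption 3, the conditional variance of an accepted answer has expectation at most $2\sigma^2\tau_j^2$. Therefore

$$\mathbb E\|X_j\|^2\le18pR_j^2+\frac{2p^2\sigma^2\tau_j^2}{n_jR_j^2}\le18pR_j^2+\frac{2ps^2h_j^2}{R_j^2}\le Cp4^j.$$

One copy costs at most $4K_j$ evaluations in expectation. The rest of the accuracy analysis uses only the following two properties, conditionally on the past:

$$\mathbb E\|X_j\|^2\le Cp4^j,\qquad \|\mathbb EX_j-\nabla F_j(a)+\nabla F_{j+1}(a')\|\le\eta2^{-j-1}. \tag{7}$$

*Level $L$.* By (6) and $16^L\le s^2$,

$$\mathbb E\|X_L(a)\|^2\le2p(\|\nabla F(a)\|+2R_L)^2+\frac{p^2\sigma^2}{2R_L^2}\le Cp\big(\|\nabla F(a)\|^2+s^24^{-L}\big).$$

For $C_1$ large, the vector $G_L$ in use at iteration $k$ thus satisfies

$$\mathbb E\|G_L-\nabla F_L(x_{k_L})\|\le\eta\big(1+2^{-L}\mathbb E\|\nabla F(x_{k_L})\|\big)\le\eta\big(2+\mathbb E\|\nabla F(x_k)\|\big).$$

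*Accuracy.* The targets of $G_0,\ldots,G_L$ telescope to $\nabla F_0(x_k)$, which is within $\eta$ of $\nabla F(x_k)$. The vectors $G_{L-1},\ldots,G_0$ in use were computed in that order, so their conditionally centered errors are orthogonal. By (4) and (7), the variances sum to at most $C/C_1\le\eta^2$, and the biases sum to at most $\eta$. Hence

$$\mathbb E\|g_k-\nabla F(x_k)\|\le\eta\big(5+\mathbb E\|\nabla F(x_k)\|\big).$$

Smoothness gives

$$F(x_{k+1})\le F(x_k)-\eta\|\nabla F(x_k)\|+2\eta\|g_k-\nabla F(x_k)\|+\eta^2/2.$$

Summing over $k$ and taking expectations yields $(1-2\eta)\mathbb E\|\nabla F(\hat x)\|\le11.5\eta$, which proves the accuracy claim.

*Cost.* Level $j$ is refreshed at most $CD2^{-j}$ times. Step 2 therefore costs at most $CD\sum_{j<L}2^{-j}B_jK_j\le CpDZ^2$ in expectation. Step 1 costs at most $CpDs^28^{-L}$. ∎

### A.2. Proof of Proposition 2

(i) Evaluate a label at $x$ until some answer occurs twice. Almost surely that answer is the value of the labelled path. The expected cost is $2/\rho$.

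(ii) An atom can imitate a successful synchronization, so a different estimator is needed. We construct one that satisfies (7) and has expected cost $O(\rho^{-1}\log(ps))$. Set

$$\beta=\frac c{ps},\qquad n=\Big\lceil\frac C\rho\log\frac1{\rho\beta}\Big\rceil,\qquad I=\lceil2n/\beta^2\rceil.$$

Choose radii $1/3>r_1>\cdots>r_I>0$ such that the intervals $(r_i^3,2\sqrt{r_i}]$ are disjoint. Below, $o(1)$ refers to $r_1\to0$. It is uniform over instances and histories for fixed $p,s,D,\rho$, and we take $r_1$ small enough.

*A small stencil.* Draw $r$ uniformly from these radii. Independently draw $v$, $b=a'+R_{j+1}w$ and $z=\sum_{i\le j}R_iw_i$, and then a uniform point $e$ of the segment $[b,a]$. Divide the segment into $n_r=\lceil3R_j/r\rceil$ equal pieces, and let $[b^\circ,a^\circ]$ be the piece containing $e$. Let $x^1,\ldots,x^4$ be the points

$$a^\circ+z+rv,\qquad a^\circ+z-rv,\qquad b^\circ+z+rv,\qquad b^\circ+z-rv.$$

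For $\xi^*\sim P$ independent of these choices, put

$$X^\circ=\frac{n_rp}{2r}\big(f(x^1,\xi^*)-f(x^2,\xi^*)-f(x^3,\xi^*)+f(x^4,\xi^*)\big)v.$$

By (6), $\|X^\circ\|\le3pR_j$ and $\mathbb E\|X^\circ\|^2\le18pR_j^2$. Telescoping over the pieces shows that $\mathbb EX^\circ$ is within $2r_1$ of $\nabla F_j(a)-\nabla F_{j+1}(a')$.

We need two further facts. Call $\xi$ *tame* if $|f(x^i,\xi)-f(x^1,\xi)|\le\sqrt r$ for all $i$. For a unit vector $u$ and $0\le t\le1$, smoothness gives

$$|f(x+tu,\xi)-f(x,\xi)|\le t\big(|f(x+u,\xi)-f(x,\xi)|+1\big).$$

The expectation of the right side is at most $t(2\sigma+\|\nabla F(x)\|+2)$. Moreover $\|\nabla F(x)\|\le\sqrt{2D}+\|x\|$, and all queried points have norm at most $CD$. By Markov's inequality, a sample is tame with probability $1-o(1)$.

Second, for independent samples $\xi,\xi'$ and each $i$,

$$\Pr\big(r^3<|f(x^i,\xi)-f(x^i,\xi')|\le2\sqrt r\big)\le1/I+o(1)\le\beta^2/n. \tag{8}$$

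To see this, note that $x^i-(e+z)$ has norm at most $2r$ and does not depend on $w_0$, while $z$ contains the uniform term $R_0w_0$. So the laws of $(r,x^i)$ and $(r,e+z)$ differ by $o(1)$ in total variation. The point $e+z$ is independent of $r$, and a fixed number lies in at most one of the $I$ intervals.

*Recovering the four values.* Proceed as follows.

1. Evaluate at $x^1$ with $n$ new labels, and let $A$ be the set of answers.
2. Evaluate $n$ times at $x^1$ with one new label, whose sample is $\xi$. If a value outside $A$ occurs at least $\rho n/2$ times, call it $Y_1$ (case 1). Otherwise evaluate at $x^1$ with new labels until an answer lies in $A$, and call that answer $Y_1$ (case 2).
3. For $i=2,3,4$, evaluate at $x^i$ until an answer lies within $\sqrt r$ of $Y_1$, and call it $Y_i$. Use the label of $\xi$ in case 1, and new labels in case 2.

Abort and return $0$ if more than $n/\beta$ evaluations would be needed. Otherwise substitute the $Y_i$ into the formula for $X^\circ$, and project onto the ball of radius $3pR_j$. Call the result $X_j$.

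For the analysis, draw in advance all the independent samples that these steps might use. Set $\xi^*=\xi$ if $f(x^1,\xi)\notin A$. Otherwise let $\xi^*$ be the first sample in the sequence reserved for case 2 of step 2 whose value at $x^1$ lies in $A$. Given the stencil and $A$, the sample $\xi^*$ has law $P$.

Let $E$ be the event that all of the following hold:

- $A$ contains every atom of $f(x^1,\cdot)$ of mass at least $\rho/8$;
- at least $\rho n/2$ of the first $n$ evaluations in step 2 are synchronized;
- no value outside $A$ occurs $\rho n/2$ or more times among the others;
- $\xi^*$ is tame.

The first two conditions fail with probabilities at most $(8/\rho)e^{-\rho n/8}$ and $e^{-\rho n/8}$. Given the first, the third fails with probability at most

$$n\Pr\big(\mathrm{Bin}(n,\rho/8)\ge\rho n/2-1\big)\le ne^{-c\rho n}.$$

Hence $\Pr(E^c)\le4\beta$. On $E$, case 1 occurs exactly when $f(x^1,\xi)\notin A$, and $Y_1=f(x^1,\xi^*)$.

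*Cost.* We bound the expected waiting times on $E$, ignoring the abort rule. The wait in step 2 contributes at most $1$, because its mean is the reciprocal of the probability that $f(x^1,\xi)\in A$. Each wait in step 3 contributes at most $1/\rho$ in case 1.

In case 2, let $\pi(\alpha)$ be the probability that a sample is tame and has value $\alpha$ at $x^1$. The event that $\xi^*$ is such a sample has probability $\pi(\alpha)$, and the mean wait is then at most $1/\pi(\alpha)$. Summing over $\alpha\in A$ gives at most $n$.

The total contribution of $E$ is thus at most $9n$. An abort on $E$ has probability at most $9\beta$, and the overall expected cost is at most $13n$.

*Error.* On $E$ and without an abort, $|Y_i-f(x^i,\xi^*)|\le2\sqrt r$. The fresh samples in step 3 are independent of $\xi^*$. By (8) and a union bound over $3n/\beta$ of them, this error is at most $r^3$ except with probability $3\beta$.

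Consequently $\|X_j-X^\circ\|=o(1)$ outside an event of probability $16\beta$, and $\|X_j-X^\circ\|\le6pR_j$ always. Since $4^j\le s$, both parts of (7) follow when the constant in $\beta$ is small. ∎

### A.3. A family of hard functions

Take a complete binary tree of height $H\ge2$, with leaves $[0],\ldots,[T]$ from left to right, where $T=2^H-1$. For $1\le t\le T$, let node $t$ be the lowest common ancestor of $[t-1]$ and $[t]$. Denote its height by $j(t)$, and its left and right children by $t^-$ and $t^+$. Odd nodes have height $1$.

Split $x$ into blocks $y_1,\ldots,y_H$, with dimensions $m_1=\lfloor p/2\rfloor$ and $m_j=\lfloor p/(2H)\rfloor$ for $j\ge2$. Any remaining coordinates are unused. Write

$$U(y)=\sqrt{1+\|y\|^2},\qquad \bar y=\nabla U(y)=y/U(y),\qquad \nabla^2U(y)=(I-\bar y\bar y^\top)/U(y).$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

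$$r_j=2^{14+2j/3},\qquad W_1=480,\qquad W_{j+1}=2W_j+4r_j.$$

Since $\sum_jr_j2^{-j}<\infty$, we have $W_j\le C2^j$.

A node $t$ of height $j$ carries vectors $u_t\ne0$ and $\hat u_t$ in $\mathbb R^{m_j}$. With $v_t=u_t/\|u_t\|$, define the following functions of $y=y_j$:

$$a_t=r_j-\|y-r_jv_t\|-\tfrac12U(y),\qquad \theta_t=\chi(16a_t/r_j-1),$$

$$\phi_t=16\int_0^{a_t}\chi(\alpha)\big(1-\chi(8\alpha/r_j-1)\big)\,d\alpha\ \in[0,4r_j].$$

Both $\theta_t$ and $\phi_t$ vanish when $a_t\le0$. Since $a_t\le\langle v_t,y\rangle-U(y)/2$,

$$a_t>0\quad\Longrightarrow\quad\langle v_t,y\rangle>\|y\|/2. \tag{9}$$

Define functions on the tree by $V_{[T]}=0$ and

$$V_{[t-1]}=120\langle\hat u_t,\bar y_{j(t)}\rangle,\qquad V_t=\phi_t+(1-\theta_t)V_{t^-}+\theta_t(V_{t^+}+W_{j(t)}).$$

Finally, set

$$\Phi(x;u,\hat u)=\sum_{j=1}^HU(y_j)-V_{\rm root}(x).$$

The function $V_{[\ell]}$ enters $V_{\rm root}$ with a weight $\omega_\ell(x)$, the product of the factors $\theta$ or $1-\theta$ along its branch. These weights sum to one. For $\ell\ge1$, the weight $\omega_\ell$ contains the factor $\theta_\ell$. Call $u$ *admissible* if $0.99\le\|u_t\|\le1.01$ for all $t$.

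**Lemma 1.** *If $B\ge1$ and $\|\hat u_t\|\le B$ for all $t$, then $\|\nabla^2\Phi\|\le CB$. If $u$ is admissible and $\hat u=u$, then $\Phi(0)-\inf\Phi\le C2^H$, and $V_{t^+}+W_{j(t)}\ge V_{t^-}$ for all $t$.*

*Proof.* Fix a node $t$ of height $j$. The functions $\theta_t$ and $\phi_t$ vary only where $0\le a_t\le r_j/4$. There, the inequality $U(y)\le1+r_j+\|y-r_jv_t\|$ gives $\|y-r_jv_t\|\ge r_j/8$. Where $\theta_t$ varies, we also have $U\ge2a_t\ge r_j/8$. Both functions are therefore smooth, and

$$\|\nabla\theta_t\|\le C/r_j,\qquad\|\nabla^2\theta_t\|\le C/r_j^2,\qquad\|\nabla\phi_t\|+\|\nabla^2\phi_t\|\le C.$$

Induction on the height gives $|V_t|\le CB2^j$, and then $\|\nabla V_t\|\le CB2^{j/3}$. It follows that

$$\nabla^2V_t=\nabla^2\phi_t+(1-\theta_t)\nabla^2V_{t^-}+\theta_t\nabla^2V_{t^+}+E_t,$$

where

$$\|E_t\|\le CB\big(2^j/r_j^2+2^{j/3}/r_j\big)\le CB2^{-j/3}.$$

Unroll this identity from the root, noting that the weights at each height sum to one. The terms $E_t$ and the leaves contribute at most $CB$. The terms $\nabla^2\phi_t$ of different heights occupy different diagonal blocks, so together they contribute at most $C$.

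Now let $\hat u=u$ be admissible. By induction, the children of a node of height $j$ take values in $[-240,-240+W_j]$, and the root takes values in $[-240,-240+W_{H+1}]$. Since $U$ is smallest at $0$, both remaining claims follow. ∎

**Lemma 2.** *If $u$ is admissible and $\|\nabla\Phi(x;u,u)\|<1/8$, then $a_T>0$ at $x$.*

*Proof.* Consider a node $t$ of height $j$ whose ancestors all have $\theta\in\{0,1\}$ and select the branch leading to $t$. Among the leaves below $t$, only $[t-1]$ involves $y=y_j$.

Suppose $a_t\le r_j/8$, and let $n=(r_jv_t-y)/\|r_jv_t-y\|$. Then

$$\nabla_{y}\Phi=\bar y-\mu\,(n-\bar y/2)-120\,\omega_{t-1}\nabla^2U(y)\,u_t.$$

By Lemma 1, the coefficient $\mu$ is nonnegative, and $\mu\ge16$ if $a_t\ge1$.

Put $e=n-\frac34\bar y$ and $\kappa=\langle n,\bar y\rangle$. Using $\kappa^2\le\|\bar y\|^2=1-U^{-2}$, we obtain

$$\langle e,n-\bar y/2\rangle\ge(1-\kappa/2)(1-3\kappa/4)\ge\tfrac18,$$

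$$e^\top\nabla^2U\,n=\frac{1-\kappa^2-3\kappa/(4U^2)}U\ge\frac{1-\kappa^2}{4U}.$$

Also $\|e\|\le7/4$ and $\|n-v_t\|\le2\|y\|/r_j$. Replacing $v_t$ by $n$ in the last term of $\langle e,\nabla_y\Phi\rangle$ thus changes it by at most $480/r_j\le1/32$. Hence

$$\langle e,\nabla_y\Phi\rangle\le\langle e,\bar y\rangle-\frac\mu8-\frac{29\,\omega_{t-1}(1-\kappa^2)}U+\frac1{32}. \tag{10}$$

We show that the right side is at most $-7/32$, and so $\|\nabla\Phi\|\ge1/8$, in each of two situations.

*(a) $1\le a_t\le r_j/8$.* Here $\mu\ge16$ and $\langle e,\bar y\rangle\le\kappa\le1$, which suffices.

*(b) $a_t<1$ and $\omega_{t-1}=1$.* If $\kappa\le-1/4$, then $\langle e,\bar y\rangle\le-1/4$, which suffices. Suppose instead that $\kappa>-1/4$. From

$$\langle n,y\rangle\le r_j-\|r_jv_t-y\|=a_t+U/2$$

we get $\kappa\le1/2+1/U$. Therefore

$$\langle e,\bar y\rangle=\kappa-\frac34+\frac3{4U^2}\le-\frac14+\frac7{4U}.$$

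If $U\le4$, then $1-\kappa^2\ge U^{-2}\ge1/16$. If $U>4$, then $|\kappa|\le3/4$, and again $1-\kappa^2\ge1/16$. Since $29/16>7/4$, the claim follows from (10).

Now walk down from the root at a point with $\|\nabla\Phi\|<1/8$. By (a), each visited node has either $a_t<1$ and $\theta_t=0$, or $a_t>r_j/8$ and $\theta_t=1$. The walk ends at a leaf $[\ell]$ with $\omega_\ell=1$. If $\ell<T$, the walk turned left at node $\ell+1$, and (b) gives a contradiction. So $\ell=T$, and the walk turned right at node $T$. ∎

### A.4. Proof of Proposition 3

*The instances.* Let $m=m_1$, and let $R=C_2\lambda$ with $C_2$ a large absolute constant. Put

$$G=1080R,\qquad b=\frac{\sigma h}{2G}\asymp\frac\lambda{\sqrt p}.$$

A sample $\xi$ has independent components $\zeta\sim N(0,1)$ and $z_t$ for odd $t$. Each $z_t$ is $N(0,I_m)$ conditioned on $\|z_t\|\le2\sqrt m$. Set $\hat u_t=u_t+bz_t$ for odd $t$, and $\hat u_t=u_t$ for even $t$. Define

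$$f(x,\xi)=9R\,\Phi(x/R;u,\hat u)-\sigma\zeta/2.$$

For $\delta<1$, the kernel $\Pi_\delta$ keeps every $z_t$ and replaces $\zeta$ by $\sqrt{1-\delta^2}\,\zeta+\delta\zeta'$, where $\zeta'$ is a new standard normal variable. The kernel $\Pi_1$ draws a new sample.

Let $u$ be admissible. Then $\|\hat u_t\|\le3\lambda$, so Lemma 1 gives Assumption 1 when $C_2$ is large. Since $\Phi$ is affine in $\hat u$, we have $F(x)=9R\,\Phi(x/R;u,u)$. Let $\psi_t(x)$ denote $\omega_{t-1}\bar y_1$ evaluated at $x/R$. Then

$$F(x)-f(x,\xi)=\frac\sigma2\Big(\zeta+h\sum_{t\text{ odd}}\langle z_t,\psi_t(x)\rangle\Big),\qquad\sum_t\|\psi_t(x)\|^2\le1.$$

Each $z_t$ has covariance at most $I$, so the variance is at most $\sigma^2/2$. Assumption 3 holds because $1-\sqrt{1-\delta^2}\le\delta^2$. The outputs have no atoms because of $\zeta$.

Choose the largest $H$ for which the gap bound $9RC2^H$ from Lemma 1 is at most $D$. By (5), $H\ge2$ and $2^H\asymp D/\lambda$. All three assumptions now hold. By Lemma 2, $\|\nabla F(x)\|>1$ unless $a_T>0$ at $x/R$.

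Draw $u_t\sim N(0,I/m_{j(t)})$ independently. We may regard the algorithm as defined, and as obeying its weight limit, on every sequence of answers. Each weight is at least $1/(2s^2)$, so it makes at most $n:=pD^6$ evaluations.

*Phases and the shadow experiment.* Let $\bar w=b^2m^2/100\asymp p\lambda^2$. By (5), $\bar w\ge2$. Divide the evaluations into consecutive phases, starting a new phase whenever the next evaluation would raise the weight of the current one above $\bar w$.

Each completed phase has weight greater than $\bar w/2$. Choose $c_0$ so that $c_0pD\lambda\le2^{H-2}\bar w$. There are then at most $2^{H-1}$ phases. Treat the output as an unanswered query in the last phase.

The *shadow experiment* differs from the real one in two ways. The vectors $z_t$ are not conditioned on their norms. In phase $k$, the functions $\theta_t$ and $\phi_t$ are replaced by zero for all $t\ge2k-1$.

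A query $x$ in phase $k$ *hits* $t$ if $t\ge2k-1$ and $a_t>0$ at $x/R$. Couple the two experiments so that each $z_t$ agrees in both whenever its unconditioned version has norm at most $2\sqrt m$. All the vectors used then agree, except with probability $2nTe^{-cm}$. When they agree, the two experiments make the same queries up to and including the first hit. For admissible $u$, a successful output hits $T$. It therefore suffices to bound the probability of a hit in the shadow experiment.

*Information about one direction.* Fix $t$. Condition on the algorithm's seed, the components $\zeta$ of all labelled samples, and all vectors $u_{t'}$ and $z_{t'}$ with $t'\ne t$. Answers in phases with $2k-1<t$ involve neither $u_t$ nor $z_t$.

If $t=2k-1$, an answer in phase $k$ is a known affine function of

$$\frac hb\langle u_t,\psi\rangle+\mathcal E,\qquad \mathcal E=h\langle z_t,\psi\rangle+\delta\zeta'.$$

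Here $\psi$ is known, $\|\psi\|\le1$, and $z_t$ belongs to the label used. An evaluation with $\delta=1$ has the same form, with a label that is never used again.

Regress $\mathcal E$ on the noises $\mathcal E_l$ of the earlier evaluations of that label in this phase. Let $c_l$ be the coefficients, and put $\tilde\psi=\psi-\sum_lc_l\psi_l$. Each query is determined by the past, so sequential Gaussian conditioning applies as for a fixed design. Given $u_t$ and the past, the residual is centered Gaussian with variance

$$\mathcal V=h^2\|\tilde\psi\|^2+\delta^2+\sum_lc_l^2\delta_l^2.$$

Regression cannot increase the variance, so $\mathcal V\le h^2\|\psi\|^2+\delta^2$. It follows that $\|\tilde\psi\|\le1$.

If $\mathcal V=0$, then $\tilde\psi=0$ and the answer is redundant. Otherwise the answer is equivalent to $\langle u_t,q\rangle$ plus a new standard normal variable, where $q=h\tilde\psi/(b\sqrt{\mathcal V})$. This vector satisfies

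$$\|q\|^2\le\frac1{b^2}\cdot\frac{h^2\|\tilde\psi\|^2}{h^2\|\tilde\psi\|^2+\delta^2}\le\frac1{b^2}\cdot\frac{h^2}{h^2+\delta^2}.$$

Over the whole phase, $\sum\|q\|^2\le\bar w/b^2=m^2/100$.

Write $d=m_{j(t)}$. Whenever a query could hit $t$, the posterior of $u_t$ is thus $N(\mu,\Sigma)$ with $\Sigma=(dI+\sum qq^\top)^{-1}$. The sum is empty unless $t=2k-1$. Consequently

$$\Sigma\preceq I/d,\qquad\operatorname{tr}\Sigma\ge1-d^{-2}\sum\|q\|^2\ge0.99.$$

*Probability of a hit.* By (9), a hit requires $\langle u_t,e\rangle>\|u_t\|/2$ for a unit vector $e$ determined by the past. We bound the probability that this occurs together with $0.99\le\|u_t\|\le1.01$.

If $\|\mu\|\le1/4$, the event implies $\langle u_t-\mu,e\rangle>0.24$. This has probability at most $e^{-cd}$.

If $\|\mu\|>1/4$, note that $\|u_t\|$ is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its variance is therefore at most $1/d\le0.01$, and

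$$(\mathbb E\|u_t\|)^2\ge\tfrac1{16}+0.99-0.01>1.02^2.$$

Gaussian concentration then gives $\Pr(\|u_t\|\le1.01)\le e^{-cd}$.

A union bound over queries and nodes, together with the coupling, yields

$$\Pr(u\text{ is admissible and the algorithm succeeds})\le CnTe^{-cp/H}.$$

Also, $u$ fails to be admissible with probability at most $2Te^{-cp/H}$. Since $n=pD^6$, $T\le D$ and $H\le\log_2D$, condition (5) makes both bounds at most $0.1$. Hence some admissible $u$ has success probability at most $1/9$. ∎
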